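# Minimum Number of Atoms for Transformation-Invariant Pattern Alignment: Lower Bound and Matching Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pattern can be aligned with its translated, rotated, and scaled copies by maximizing their correlation with a model made of $K$ Gaussian atoms. This paper determines how small $K$ can be. We work in $L^2(\mathbb R^2)$ and measure a model by its margin, which is the gap in the normalized objective between the best transformation and those whose error exceeds a fixed accuracy. We consider patterns of resolution $n$, that is, patterns of unit norm, supported in a disc of radius $n$, whose gradient has norm at most one. Their worst-case margin has a sharp threshold at $K=\log_2 n$. For fixed $\varepsilon\in(0,1)$ and large $n$, there is a pattern on which every model with at most $(1-\varepsilon)\log_2 n$ atoms has margin at most $\exp(-n^{\varepsilon-o(1)})$, whatever the positions, shapes, and coefficients of the atoms. Conversely, every such pattern has a model with at most $(1+\varepsilon)\log_2 n$ isotropic atoms and margin $n^{-O(1)}$. The logarithm is the price of stability under rotations. Four atoms give a polynomial margin when rotations are excluded, and five atoms align any nonzero square-integrable pattern exactly when no bound on the margin is required.

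**Index Terms**—Transformation invariance, pattern alignment, sparse models, lower bounds.

## 1 Introduction

Recognition systems often have to compare observations of an object that differ in position, orientation, and size. The relative transformation must then be estimated. This is a nonconvex problem, and global methods for it evaluate their objective many times. It is therefore useful to replace the pattern by a model that is cheap to transform and to correlate with an image.

Kokiopoulou and Frossard [1] use a linear combination of $K$ geometric atoms as the model. They prove that the correlation objective is a difference of convex functions (DC), and they maximize it globally with a cutting plane method. The cost of each evaluation is proportional to $K$. They select the atoms by Orthogonal Matching Pursuit (OMP) and observe that a crude approximation is enough for alignment. They regard $K$ as governed by the geometric complexity of the pattern. This leaves open how far $K$ can be reduced if the model is designed for alignment alone.

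In this paper, we answer this question for test images that are transformed copies of the pattern. The answer depends on the precision to which the objective is maximized. With exact maximization, five atoms suffice for every pattern. With a tolerance that is polynomially small in the resolution $n$, and a fixed alignment accuracy, the worst-case number of atoms is $\log_2 n$ to leading order. The lower bound holds for every method of selecting the atoms from the Gaussian and anisotropic refinement dictionaries of [1]. The matching construction does not require the pattern to have a sparse approximation.

Section 2 discusses earlier work, and Section 3 describes the models and patterns. Section 4 formulates the problem and states the results. We prove the lower bound in Section 5 and give the matching construction in Section 6. Section 7 treats exact alignment and discusses the scope of the results.

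## 2 Related Work

The closest analysis of alignment with sparse geometric expansions is that of Fawzi and Frossard [2]. They register two $K$-atom images by testing the relative transformations between their atoms, and they bound the error in terms of properties of the dictionary. Their guarantee transfers to the original images when the approximation residuals are small. Vural and Frossard [3] use Gaussian expansions to study the range of translations that descent methods can recover. In both works, the atoms approximate the pattern. Our models can be almost orthogonal to the pattern that they align.

A logarithmic number of probes appears in string matching. Vishkin [4] showed that a nonperiodic string of length $m$ has a *deterministic sample* of $O(\log m)$ positions, such that a match of the sample excludes the nearby occurrences of the string. Two-dimensional variants are used in [5]. We borrow Vishkin's idea of halving a set of candidates with each probe. His probes are equality tests and his candidates are finitely many shifts. Here, the probes enter one linear score, the group is continuous and noncompact, and the gap in the score must be controlled. Korman et al. [6] use random pixels to estimate a sum of absolute differences up to an additive error, which is a different, nonlinear score.

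The optimal value of the objective of [1] is a *max filter* in the terminology of Cahill et al. [7]. They study how many templates are needed to separate different orbits. We study how sparse one template can be while it singles out one point of a given orbit. Our exact alignment result uses a dimension count of the kind found in [7], [8].

Finally, the lower bound relies on maximal-length shift register sequences [9]. It also requires an inequality in the spirit of Turán's power sum method [10], but for quadratic exponents. We prove it with Wronskians, a classical tool for such sums [11].

## 3 Sparse Models and Patterns

### 3.1 Atoms and Transformations

Patterns are real functions in $L^2(\mathbb R^2)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A transformation $\eta=(\beta,\alpha,\theta)$ in the similitude group SIM(2) is the map $x\mapsto\beta+\alpha R_\theta x$, where $\alpha>0$ and $R_\theta$ is a rotation. It acts through the unitary operator $U(\eta)s=\alpha^{-1}s\circ\eta^{-1}$.

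An *atom* is a function

$$\phi(x)=P(x)\exp\left(-\tfrac12(x-b)^\top A(x-b)\right),\tag{1}$$

where $b\in\mathbb R^2$, $A\succ0$, and $P$ is a real polynomial of degree at most two. This includes both dictionaries of [1], with no restriction on position, scale, or anisotropy. The atom is *Gaussian* if $P$ is constant. It is *isotropic* if, in addition, $A$ is a multiple of the identity. A *$K$-atom model* is a nonzero linear combination of at most $K$ atoms. If $t$ is a $K$-atom model, so is $U(\eta)t$.

### 3.2 Patterns of Bounded Resolution

For $n\ge3$, let $B_n$ be the closed disc of radius $n$ about the origin. The patterns of *resolution* $n$ form the class

$$\mathcal P_n=\{s\in H^1(\mathbb R^2):\ \|s\|=1,\ \|\nabla s\|\le1,\ \operatorname{supp}s\subseteq B_n\}.$$

Thus, $n$ bounds the product of the extent and the bandwidth of the pattern. For example, the bilinear interpolant of any nonzero $n\times n$ image, padded with zeros, satisfies $\|\nabla s\|^2\le24\|s\|^2$. It belongs to $\mathcal P_{7n}$ after centering, scaling, and normalization.

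In what follows, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Problem Formulation

Let $s$ be a pattern of unit norm and $t$ its model. Given a test image $p$, the method of [1] maximizes $|\langle U(\eta)t,p\rangle|$. When $p=U(\eta_0)s$, the substitution $\eta\mapsto\eta_0\eta$ reduces the problem to the case $p=s$. We therefore define the objective and the alignment error by

$$f(\eta)=|\langle U(\eta)t,s\rangle|,\qquad d(\eta)=\min_\pm\|U(\eta)s\pm s\|.\tag{2}$$

The error ignores the symmetries of $s$ and a global sign, which the objective cannot detect. It satisfies $d(\eta^{-1})=d(\eta)$ and $d(\eta\eta')\le d(\eta)+d(\eta')$.

For an accuracy $0<\Delta\le1/2$, the *margin* of the model is

$$m_\Delta(t,s)=\frac1{\|t\|}\Big(\sup_\eta f(\eta)-\sup_{d(\eta)>\Delta}f(\eta)\Big).\tag{3}$$

The margin is the threshold below which a solver's optimality gap guarantees accuracy $\Delta$. It also gives robustness. Suppose that $\|t\|=1$ and that noise $e$ is added to the test image. Then every transformation within $\tau$ of the optimal value has error at most $\Delta$, provided that $\tau+2\|e\|<m_\Delta(t,s)$.

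The best margin that $K$ atoms can guarantee at resolution $n$ is

$$\mu_\Delta(n,K)=\inf_{s\in\mathcal P_n}\ \sup_{K\text{-atom models }t}m_\Delta(t,s).$$

Our main results are the following two bounds.

**Proposition 1.** *For all $n\ge3$, $K\ge1$, and $0<\Delta\le1/2$,*

$$\mu_\Delta(n,K)\le C\,2^{K/2}\exp\Big(-\frac{c\,n}{K^{11}\,2^K}\Big).$$

**Proposition 2.** *Let $0<\Delta\le1/2$ and $0<\varepsilon\le1/4$. Every $s\in\mathcal P_n$ has a model $t$ with at most $(1+\varepsilon)\log_2\frac n{\varepsilon\Delta}+C$ isotropic atoms such that*

$$m_\Delta(t,s)\ge\exp\Big(-C\log\frac n{\varepsilon\Delta}\,\log\frac1{\varepsilon\Delta}\Big).$$

**Corollary 1.** *Fix $0<\Delta\le1/2$ and $0<\varepsilon<1$, and let $n\to\infty$.*

1. *If $K\le(1-\varepsilon)\log_2n$, then $\mu_\Delta(n,K)\le\exp(-n^{\varepsilon-o(1)})$.*
2. *If $K\ge(1+\varepsilon)\log_2n$, then $\mu_\Delta(n,K)\ge n^{-O(1)}$, with an exponent depending on $\varepsilon$ and $\Delta$.*
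3. *The least $K$ with $\mu_\Delta(n,K)\ge n^{-\log n}$ is $\log_2n+O(\log\log n)$.*

**Proof.** Part 1 follows from Proposition 1, and part 2 from Proposition 2 with $\varepsilon/4$ in place of $\varepsilon$. For part 3, if $K\le\log_2n$ attains the stated margin, Proposition 1 forces $2^K\ge cn/\log^{13}n$. The converse is Proposition 2 with $\varepsilon=1/\log n$. □

The next two results show that both the rotations and the margin requirement are needed for the lower bound.

**Proposition 3.** *If the suprema in (3) are restricted to translations and scalings, then every $s\in\mathcal P_n$ has a model with at most four isotropic atoms and margin at least $\Delta^2n^{-C}$.*

**Proposition 4.** *Every nonzero $s\in L^2(\mathbb R^2)$ has a model with at most five Gaussian atoms for which the global maximizers of $f$ over SIM(2) are exactly the transformations with $U(\eta)s=\pm s$.*

For Proposition 1, we write a binary sequence on a ring of wave packets, arranged so that each atom can read only one symbol. For Proposition 2, five atoms reduce the search to the rotations about one point, and each further atom removes almost half of the remaining candidates. We are not aware of earlier worst-case bounds, in either direction, on the number of atoms that this objective requires for alignment.

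## 5 Lower Bound

### 5.1 A Ring of Wave Packets

Let $N\ge7$ be an integer and let $L\ge8$. Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)^\top$. For $j\in\mathbb Z_N$, define the centers and frequencies

$$x_j=\frac{NL}4\,\mathbf e\Big(\frac{2\pi j}N\Big),\qquad\omega_j=L\,\mathbf e\Big(\frac{2\pi j}N+\frac\pi4\Big).$$

Distinct centers are at distance at least $(NL/2)\sin(\pi/N)\ge L$. Let $h:\mathbb R^2\to[0,1]$ be a radial 1-Lipschitz function that equals 1 for $|y|\le L/4$ and 0 for $|y|\ge L/2$. The $j$th packet is

$$\psi_j(x_j+y)=\kappa_L\,h(y)\,e^{-|y|^2/2}\cos(\omega_j^\top y),$$

where $\kappa_L$ makes $\|\psi_j\|=1$. Before normalization, the squared norm is at least $\pi/2-\pi e^{-L^2/16}>1$, so $\kappa_L\le1$.

The packets are orthonormal, since their supports overlap only in null sets. The rotation by $2\pi/N$ about the origin maps $\psi_j$ to $\psi_{j+1}$. Moreover, $\|\nabla\psi_j\|\le(L+2)\sqrt\pi\le3L$, and all supports lie in the disc of radius $NL/3$. Hence, for any signs $\chi_j$, the pattern

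$$s=\frac1{\sqrt N}\sum_{j\in\mathbb Z_N}\chi_j\psi_j\tag{4}$$

belongs to $\mathcal P_{NL^2}$ after scaling by $3L$. Scaling the pattern and the model together does not change the margin, so we work with (4) directly.

For the atom (1), put $Q=(I+A)^{-1}$ and

$$\lambda_j(\phi)=(I-Q)(b-x_j)+iQ\omega_j\in\mathbb C^2.\tag{5}$$

We say that $\phi$ *sees* packet $j$ if $|\lambda_j(\phi)|<L/5$.

**Lemma 1.** *An atom sees at most one packet.*

**Proof.** Suppose that it sees packets $j\ne l$. Let $v$ be the unit vector along $x_j-x_l$, and put $\nu_j=\omega_j/L$ and $\nu_l=\omega_l/L$. The real parts in (5) give $|(I-Q)v|<2/5$. The imaginary parts give $|Q\nu_j|<1/5$ and $|Q\nu_l|<1/5$. Therefore,

$$|v^\top\nu_j|\le|(I-Q)v|+|Q\nu_j|<3/5,$$

and likewise $|v^\top\nu_l|<3/5$.

Write the polar angles of $x_j$ and $x_l$ as $\bar\theta+\gamma$ and $\bar\theta-\gamma$. Then $v=\pm\mathbf e(\bar\theta+\pi/2)$, and

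$$(v^\top\nu_j)^2+(v^\top\nu_l)^2=\sin^2(\pi/4+\gamma)+\sin^2(\pi/4-\gamma)=1.$$

This contradicts $2(3/5)^2<1$. □

### 5.2 Cancellation between Atoms

A model of unit norm may have arbitrarily large coefficients that nearly cancel. Bounds on the individual atoms are therefore insufficient. The next lemma controls their sum independently of the coefficients.

**Lemma 2.** *Let $T(z)=\sum_{k=1}^KP_k(z)\exp(\lambda_kz+a_kz^2/2)$, where the $P_k$ are complex polynomials of degree at most two, $|a_k|\le1$, and $|\lambda_k|\ge\Lambda>0$. If $|T(z)|\le e^{|z|^2/2}$ for all $z\in\mathbb C$, then*

$$|T(0)|\le\exp\Big(1-\frac{\Lambda^2}{51200\,K^{10}}\Big).$$

**Proof.** See Appendix A.1. □

**Lemma 3.** *For every $K$-atom model $t$ of unit norm, there is a set $J\subseteq\mathbb Z_N$ with $|J|\le K$ such that*

$$|\langle t,\psi_j\rangle|\le Ce^{-cL^2/K^{11}}\qquad\text{for all }j\notin J.$$

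**Proof.** Let $J$ be the set of packets seen by the atoms $\phi_k$ of $t$. Lemma 1 gives $|J|\le K$. Fix $j\notin J$ and define, for $\zeta\in\mathbb C^2$,

$$\mathcal T(\zeta)=\int t(x_j+y)\exp\big(-|y|^2/2+(\zeta+i\omega_j)^\top y\big)\,dy.$$

By the Cauchy–Schwarz inequality,

$$|\mathcal T(\zeta)|\le\sqrt\pi\,e^{|\zeta|^2/2},\qquad|\langle t,\psi_j\rangle|\le|\mathcal T(0)|+\sqrt\pi\,e^{-L^2/32}.\tag{6}$$

The last term accounts for the cutoff $h$. Completing the square shows that the contribution of $\phi_k$ to $\mathcal T$ is a polynomial of degree at most two times

$$\exp\big(\lambda_j(\phi_k)^\top\zeta+\tfrac12\zeta^\top Q_k\zeta\big),$$

where $0\prec Q_k\prec I$ and $|\lambda_j(\phi_k)|\ge L/5$.

If $v$ is uniform on the unit sphere of $\mathbb C^2$ and $\lambda\ne0$, then $|\lambda^\top v|^2/|\lambda|^2$ is uniform on $[0,1]$. By the union bound, some unit vector $v$ satisfies $|\lambda_j(\phi_k)^\top v|\ge L/(5\sqrt{2K})$ for all $k$. We apply Lemma 2 to $T(z)=\mathcal T(zv)/\sqrt\pi$ with $\Lambda^2=L^2/(50K)$, and substitute the result in (6). □

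### 5.3 Choice of the Signs

We now choose signs for which no $K$ symbols determine the rotation.

**Proof of Proposition 1.** Set $N=2^{K+2}-1$ and $L=\sqrt{n/N}$. If $L<8$, the claim holds for a suitable $C$, because margins are at most one. Assume that $L\ge8$.

Let $\mathbb F$ be the field with $N+1$ elements, $g$ a generator of its multiplicative group, and $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ the trace. In (4), take the maximal-length sequence $\chi_j=(-1)^{\operatorname{Tr}(g^j)}$. For $k\ne0$ in $\mathbb Z_N$,

$$\sum_j\chi_j\chi_{j+k}=\sum_{x\in\mathbb F\setminus\{0\}}(-1)^{\operatorname{Tr}((1+g^k)x)}=-1.$$

The rotation $\varrho_k$ by $2\pi k/N$ thus has error $d(\varrho_k)=\sqrt{2-2/N}>1$.

Let $t$ be any $K$-atom model of unit norm, and let $\eta$ satisfy $d(\eta)\le\Delta$. Apply Lemma 3 to $U(\eta)t$ to obtain $J$. The equations $\operatorname{Tr}(g^jx)=0$, $j\in J$, are at most $K$ linear conditions on a space of dimension $K+2$ over $\mathbb F_2$. They have a solution $x\notin\{0,1\}$. Write $1+x=g^k$, so that $k\ne0$ and $\chi_{j+k}=\chi_j$ for all $j\in J$. It follows that

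$$|f(\varrho_k\eta)-f(\eta)|\le\frac1{\sqrt N}\Big|\sum_{j\notin J}(\chi_{j+k}-\chi_j)\langle U(\eta)t,\psi_j\rangle\Big|\le C\sqrt N\,e^{-cL^2/K^{11}}.$$

On the other hand, $d(\varrho_k\eta)\ge d(\varrho_k)-d(\eta)>\Delta$. Every accurate transformation therefore has an inaccurate competitor whose objective is within the above bound. That bound applies to $m_\Delta(t,s)$, and the claim follows from $N<2^{K+2}$. □

## 6 Matching Construction

### 6.1 Slices and Isotropic Atoms

Fix $s\in\mathcal P_n$, and let $\mathcal O=\{\pm U(\eta)s\}$ be its signed transformation manifold. For a bounded function $F$ on a set, the *slice of depth $\tau$* is

$$S(F,\tau)=\{w:F(w)\ge\sup F-\tau\}.$$

We write $S(t,\tau)$ when $F=\langle t,\cdot\rangle$ on $\mathcal O$.

**Lemma 4.** *If $S(t,\tau)$ has diameter at most $\Delta$, where $\tau>0$, then some transformed model $U(\eta_0)t$ has margin at least $\tau/\|t\|$.*

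**Proof.** We have $t\ne0$, since $\mathcal O$ has diameter 2. Choose $\pm U(\eta_0^{-1})s$ in the slice. The slice of $U(\eta_0)t$ has the same diameter and contains $s$ or $-s$. If $d(\eta)>\Delta$, it contains neither of $\pm U(\eta^{-1})s$. The objective of $U(\eta_0)t$ then satisfies $f(\eta)<\sup f-\tau$. □

Let $G_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$. The isotropic atoms of unit norm are, up to sign,

$$\phi_{b,\sigma}=2\sqrt\pi\,\sigma\,G_\sigma(\cdot-b).$$

Plancherel's theorem gives

$$\|G_\sigma*w\|\le\|w\|,\qquad\|G_\sigma*w-w\|\le\sigma\|\nabla w\|.\tag{7}$$

Put $W(b,\sigma)=\langle\phi_{b,\sigma},s\rangle$. We have $\|s\|_{L^1}\le\sqrt\pi\,n$, and (7) gives $\langle G_{1/2}*s,s\rangle\ge1/2$. Hence, there is a point $b_\star\in B_n$ with

$$|W(b_\star,1/2)|\ge\frac1{2n}.\tag{8}$$

If $r$ is the distance from $b$ to $B_n$, then

$$|W(b,\sigma)|\le\frac n\sigma\,e^{-r^2/(2\sigma^2)}\le\min\Big\{\frac n\sigma,\frac nr\Big\}.\tag{9}$$

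The Hölder and Sobolev inequalities also give $|W(b,\sigma)|\le\|s\|_{L^4}\|\phi_{b,\sigma}\|_{L^{4/3}}\le C\sqrt\sigma$. Consequently, for a suitable $X=Cn^2$,

$$|W|\le\frac1{4n}\quad\text{outside}\quad\Omega=\{(b,\sigma):|b|\le X,\ X^{-1}\le\sigma\le X\}.\tag{10}$$

### 6.2 Fixing the Translation and the Scale

The next lemma adapts the optimality condition for a smallest enclosing ball.

**Lemma 5.** *There are a combination $t_0$ of at most four isotropic atoms, with $\|t_0\|\le1$, and a point $x_\star$ with the following property. If $\rho_\theta$ denotes the rotation by $\theta$ about $x_\star$, then every $\eta=(\beta,\alpha,\theta)$ satisfies*

$$\langle t_0,s\rangle-|\langle t_0,U(\eta)s\rangle|\ge n^{-C_0}\,\|U(\eta)s-U(\rho_\theta)s\|^2,\tag{11}$$

*where $C_0$ is an absolute constant.*

**Proof.** For $z=(b,\sigma)$ and $y=(x,u)\in\mathbb R^2\times\mathbb R$, define

$$\Phi(z,y)=\frac{|b-x|^2}{\sigma^2}+(\log\sigma-u)^2.$$

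Let $\eta z=(\eta b,\alpha\sigma)$ and $\eta y=(\eta x,u+\log\alpha)$. Then $U(\eta)\phi_z=\phi_{\eta z}$ and $\Phi(\eta z,\eta y)=\Phi(z,y)$.

Let $\mathcal H$ be the set of $\eta$ for which $\eta\Omega$ meets $\Omega$. Its elements satisfy $X^{-2}\le\alpha\le X^2$ and $|\beta|\le X+X^3$. There is thus a number $Y=n^C$ that bounds $\Phi(\eta z,y)$ whenever $\eta\in\mathcal H$, $z\in\Omega$, $|x|\le X$, and $|u|\le\log X$. Set $\lambda=1/(8nY)$ and

$$V(y)=\max_{z\in\Omega}\big\{|W(z)|+\lambda\Phi(z,y)\big\}.$$

This function is convex and coercive. Let $y_\star=(x_\star,u_\star)$ be a minimizer, and put $V_\star=V(y_\star)$. By (8) and (10), $V_\star\ge1/(2n)$.

The subdifferential of $V$ is the convex hull of the gradients of the active functions [12]. By Carathéodory's theorem in $\mathbb R^3$, there are maximizers $z_1,\dots,z_4$ for $V(y_\star)$ and weights $\xi_i\ge0$, summing to one, such that $\sum_i\xi_i\nabla_y\Phi(z_i,y_\star)=0$. In particular, $x_\star$ and $u_\star$ are weighted means of the $b_i$ and the $\log\sigma_i$, so $|x_\star|\le X$ and $|u_\star|\le\log X$. Since $\Phi$ is quadratic in $y$,

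$$\sum_i\xi_i\Phi(z_i,y)\ge\sum_i\xi_i\Phi(z_i,y_\star)+X^{-2}|y-y_\star|^2.\tag{12}$$

Take $t_0=\sum_i\xi_i\operatorname{sign}(W(z_i))\,\phi_{z_i}$. Then

$$\langle t_0,s\rangle=V_\star-\lambda\sum_i\xi_i\Phi(z_i,y_\star)\ge\frac3{8n}.$$

Write $r=|\eta^{-1}y_\star-y_\star|$. We distinguish two cases.

- If $\eta\notin\mathcal H$, then (10) gives $|\langle U(\eta)t_0,s\rangle|\le1/(4n)$.
- If $\eta\in\mathcal H$, then $|W(\eta z_i)|+\lambda\Phi(\eta z_i,y_\star)\le V_\star$ for each $i$. This follows from the definition of $V$ when $\eta z_i\in\Omega$. Otherwise, the left side is at most $3/(8n)$. Averaging and using (12), we get

$$|\langle U(\eta)t_0,s\rangle|\le V_\star-\lambda\sum_i\xi_i\Phi(z_i,\eta^{-1}y_\star)\le\langle t_0,s\rangle-\lambda X^{-2}r^2.$$

In both cases,

$$\langle t_0,s\rangle-|\langle t_0,U(\eta^{-1})s\rangle|\ge n^{-C}\min\{1,r^2\}.\tag{13}$$

It remains to compare $r$ with the distance in (11). The map $\eta\rho_{-\theta}$ is $x\mapsto\alpha x+\beta'$, where $\beta'=\eta x_\star-\alpha x_\star$. If $r\le1$, then $|\log\alpha|\le r$ and $|\eta x_\star-x_\star|\le\alpha r$, so $|\beta'|\le CXr$. Translation and logarithmic scaling move $s$ in $L^2$ at speeds at most $\|\nabla s\|\le1$ and $\|s+x\cdot\nabla s\|\le n+1$, respectively. Hence,

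$$\|U(\eta^{-1})s-U(\rho_{-\theta})s\|=\|s-U(\eta\rho_{-\theta})s\|\le n^C\min\{1,r\},$$

where for $r>1$ we use the trivial bound 2. Combining this with (13) and replacing $\eta$ by its inverse proves (11). □

**Proof of Proposition 3.** For $\theta=0$, the rotation $\rho_\theta$ is the identity. By (11), the objective of $t_0$ satisfies $f(\eta)\le f(\mathrm{id})-n^{-C_0}d(\eta)^2$. □

The point $x_\star$ may be far from the pattern, in which case the rotations about it trace a long curve. One more atom shortens this curve.

**Lemma 6.** *There is a set $\mathcal C\subseteq\mathcal O$, consisting of two $C^1$ curves of signed rigid copies of $s$ with total length at most $32n$, with the following property. For every $0<\delta\le1$, there is a combination $t_1$ of at most five isotropic atoms, with $\|t_1\|\le2$, such that every point of $S(t_1,\delta^2n^{-C})$ is within $\delta$ of a point of $\mathcal C$.*

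**Proof.** Let $\mathcal C$ consist of the patterns $\pm U(\rho_\theta)s$ with $|\theta|\le\pi$ and $|x_\star||\theta|\le3\pi n/2$. The curves have speed at most $|x_\star|+n$, so their total length is at most $4(3\pi n/2+\pi n)<32n$.

Choose $\phi_\star=\pm\phi_{b_\star,1/2}$ with $\langle\phi_\star,s\rangle\ge1/(2n)$. Put

$$\kappa=\Big(\frac\delta{8n}\Big)^2n^{-C_0},\qquad t_1=t_0+\kappa\phi_\star.$$

For $w\in S(t_1,\kappa/(4n))$, comparison with $s$ gives

$$0\le\langle t_0,s-w\rangle\le\kappa\Big(\langle\phi_\star,w\rangle-\frac1{4n}\Big)\le\kappa.$$

Thus, $\langle\phi_\star,w\rangle\ge1/(4n)$. By (11), $w$ is within $\delta/(8n)$ of some $v=\pm U(\rho_\theta)s$ with $|\theta|\le\pi$. It follows that $\langle\phi_\star,v\rangle\ge1/(8n)$.

The pattern $v$ is supported in the disc of radius $n$ about $\rho_\theta(0)$. If $|\rho_\theta(0)|>3n$, the estimate in (9) would give $|\langle\phi_\star,v\rangle|\le2ne^{-2n^2}<1/(8n)$. Therefore, $2|x_\star||\sin(\theta/2)|=|\rho_\theta(0)|\le3n$, which implies that $v\in\mathcal C$. □

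### 6.3 Halving the Rotations

We next use importance sampling to find an atom that separates two given candidates and varies little on most short arcs.

**Lemma 7.** *Let $u,v\in\mathcal C$ satisfy $\|u-v\|>\Delta$. There is a random isotropic atom $\psi$ such that*

$$\langle\psi,u-v\rangle=1,\qquad\|\psi\|\le\frac{10n}{\Delta^2},\qquad\mathbb E\langle\psi,w\rangle^2\le\frac{8\|w\|^2}{\Delta^2}\quad\text{for all }w\in L^2.$$

**Proof.** Put $G=G_{\Delta/4}$ and $a=G*(u-v)$. The function $u-v$ is supported in a set $E$ of area at most $2\pi n^2$. By (7), $\|a-(u-v)\|\le\Delta/2$, so $\int_Ea^2\ge\Delta^2/4$. Let $E'$ be the part of $E$ on which $|a|\ge\Delta/(8n)$. Then

$$\int_{E'}a^2\ge\frac{\Delta^2}4-\frac{2\pi\Delta^2}{64}\ge\frac{\Delta^2}8.$$

Draw $b\in E'$ with density proportional to $a(b)^2$, and set $\psi=G(\cdot-b)/a(b)$. The first property is immediate, and the second follows from $\|G\|=2/(\sqrt\pi\Delta)$. Finally,

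$$\mathbb E\langle\psi,w\rangle^2=\frac{\int_{E'}(G*w)^2}{\int_{E'}a^2}\le\frac{8\|w\|^2}{\Delta^2}.\qquad\square$$

Adding an atom to a linear score can revive candidates that were previously far from optimal. We handle this by keeping every candidate in the count, with a weight that decays with its distance from the optimal value.

**Lemma 8.** *Let $0<\Delta\le1/2$ and $0<\varepsilon\le1/4$, and set*

$$M=\frac{513n}{\varepsilon\Delta},\qquad K_0=(1+\varepsilon)\log_2M,\qquad q=\frac{\varepsilon\Delta}{256},\qquad\tau_\star=\frac\Delta n\,q^{K_0+1}.$$

*For every bounded function $F$ on a nonempty subset of $\mathcal C$, there is a combination $t'$ of at most $K_0$ isotropic atoms, with $\|t'\|\le1$, such that $S(F+\langle t',\cdot\rangle,\tau_\star)$ has diameter at most $\Delta$.*

**Proof.** Cover $\mathcal C$ by at most $M$ arcs of length at most $\ell=\varepsilon\Delta/16$. Call their nonempty intersections with the domain of $F$ *cells*. Define the depth of a cell $I$ and the weighted count of cells by

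$$D_F(I)=\sup F-\sup_IF,\qquad Z(F,\tau)=\sum_I\min\Big\{1,\frac{\tau^2}{D_F(I)^2}\Big\}.$$

A cell of depth zero has weight one. There is always such a cell, so $1\le Z\le M$.

Suppose that $S(F,q\tau)$ contains points $u,v$ with $\|u-v\|>\Delta$. Take $\psi$ from Lemma 7, and put $\kappa=\Delta\tau/32$ and $F_\pm=F\pm\kappa\langle\psi,\cdot\rangle$. We claim that

$$\mathbb E\big[Z(F_+,q\tau)+Z(F_-,q\tau)\big]\le(1+\varepsilon^2)\,Z(F,\tau).\tag{14}$$

Let $y(w)=\langle\psi,w-(u+v)/2\rangle$, so that $y(u)=1/2$ and $y(v)=-1/2$. Note that $q\tau=\varepsilon\kappa/8\le\kappa/8$. Comparing $F_+$ with its value at $u$, and $F_-$ with its value at $v$, we obtain

$$\begin{aligned}D_{F_+}(I)&\ge D_F(I)+\tfrac38\kappa-\kappa\sup_Iy,\\ D_{F_-}(I)&\ge D_F(I)+\tfrac38\kappa+\kappa\inf_Iy.\end{aligned}\tag{15}$$

Put $o_I=\sup_Iy-\inf_Iy$ and $Y_I=\sup_I|y|$. The oscillation $o_I$ is at most the integral of $|\langle\psi,\dot w\rangle|$ along the arc that contains $I$. Also, $Y_I\le|y(w_I)|+o_I$ for any fixed $w_I\in I$. Lemma 7 and Minkowski's inequality yield

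$$\mathbb E\,o_I^2\le\frac{8\ell^2}{\Delta^2}=\frac{\varepsilon^2}{32},\qquad\mathbb E\,Y_I^2\le\frac{8(2+\ell)^2}{\Delta^2}\le\frac{72}{\Delta^2}.$$

We verify (14) cell by cell, writing $D=D_F(I)$.

- *Case $D\le\tau$.* The old weight is one. If $o_I\le1/4$, the two depths in (15) sum to at least $\kappa/2$. One of them is then at least $\kappa/4$, and the new weights sum to at most $1+\varepsilon^2/4$. The event $o_I>1/4$ has probability at most $\varepsilon^2/2$, and the sum never exceeds 2. Its expectation is thus at most $1+\varepsilon^2$.
- *Case $D>\tau$.* The old weight is $\tau^2/D^2$. If $\kappa Y_I\le D/2$, both new depths are at least $D/2$, and the new weights sum to at most $8q^2\tau^2/D^2$. The opposite event has probability at most $288\kappa^2/(\Delta D)^2=9\tau^2/(32D^2)$. The expected sum is at most $(8q^2+9/16)\tau^2/D^2\le\tau^2/D^2$.

This proves (14). Some choice of $\psi$ and of the sign therefore multiplies the weighted count by at most $(1+\varepsilon^2)/2$.

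Start with $\tau=\Delta/n$. As long as $S(F,q\tau)$ has diameter greater than $\Delta$, replace $(F,\tau)$ by the chosen pair $(F_\pm,q\tau)$. After $k$ steps,

$$1\le M\Big(\frac{1+\varepsilon^2}2\Big)^k.$$

Since $1-\log_2(1+\varepsilon^2)\ge1/(1+\varepsilon)$, the process stops with $k\le K_0$. At that point $q\tau\ge\tau_\star$, which gives the required diameter. The atom added at a step with parameter $\tau$ has norm at most $10n\tau/(32\Delta)$. These norms sum to at most $10/(32(1-q))<1$. □

### 6.4 The Complete Model

We can now combine the two stages.

**Proof of Proposition 2.** Let $K_0$ and $\tau_\star$ be the quantities of Lemma 8 for accuracy $\Delta/2$. Apply Lemma 6 with $\delta=\tau_\star/4$. It gives $t_1$, a depth $\tau_1=\delta^2n^{-C}$, and a map $\Pi:S(t_1,\tau_1)\to\mathcal C$ with $\|\Pi w-w\|\le\delta$. Put $\gamma=\tau_1/4$ and define, on the image of $\Pi$,

$$F(v)=\frac1\gamma\sup\{\langle t_1,w\rangle:\Pi w=v\}.$$

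Take $t'$ from Lemma 8, and set $F'=F+\langle t',\cdot\rangle$ and $t=t_1+\gamma t'$. Since $\|t'\|\le1$, we have

$$\langle t,w\rangle\le\gamma\,(F'(\Pi w)+\delta)\quad\text{for }w\in S(t_1,\tau_1),\qquad\sup_{\mathcal O}\langle t,\cdot\rangle\ge\gamma\,(\sup F'-\delta).\tag{16}$$

Let $w\in S(t,\gamma\tau_\star/2)$. The value $\langle t_1,w\rangle$ is within $2\gamma+\gamma\tau_\star/2\le\tau_1$ of its supremum, so $\Pi w$ is defined. By (16),

$$F'(\Pi w)\ge\sup F'-2\delta-\tau_\star/2=\sup F'-\tau_\star.$$

Hence, $S(t,\gamma\tau_\star/2)$ has diameter at most $\Delta/2+2\delta\le\Delta$.

The model $t$ has at most $K_0+5$ isotropic atoms and norm at most 3. By Lemma 4, a transformed copy of $t$ has margin at least $\gamma\tau_\star/6\ge\tau_\star^3n^{-C}$. Substituting the values of $K_0$ and $\tau_\star$ completes the proof. □

## 7 Exact Alignment

### 7.1 Five Atoms Suffice

For $z=(b,\Sigma)$ with $\Sigma\succ0$, let $\mathcal N_z$ be the Gaussian density with mean $b$ and covariance $\Sigma$. These parameters form an open set $\Gamma\subset\mathbb R^5$. For $w\in L^2$, the response $H_w(z)=\langle\mathcal N_z,w\rangle$ is real analytic on $\Gamma$.

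We define the dimension of a set as the largest dimension of a smooth submanifold that it contains. We use two standard facts. First, the zero set of finitely many real analytic functions is a countable union of submanifolds [13]. Second, if a smooth map sends a set into a set of dimension at most $a$, with fibers of dimension at most $a'$, then the original set has dimension at most $a+a'$. This follows from the constant rank theorem, applied to any submanifold of the set near a point of maximal rank.

**Lemma 9.** *For $w\ne0$, the set $Z_w=\{z\in\Gamma:H_w(z)=0,\ \nabla_bH_w(z)=0\}$ has dimension at most three.*

**Proof.** See Appendix A.2. □

**Proof of Proposition 4.** Define $\mathcal O$ as in Section 6.1. Consider the tuples consisting of two signed transformations that produce distinct patterns $u,v\in\mathcal O$, together with five points $z_1,\dots,z_5\in Z_{u-v}$. Transformations act analytically on the parameters of a Gaussian, so these tuples form an analytic subset of an open set. By Lemma 9, its dimension is at most $8+5\cdot3=23$. Its projection to $\Gamma^5\subset\mathbb R^{25}$ therefore has measure zero. For almost every $(z_1,\dots,z_5)$, the values $H_u(z_i)$ and $\nabla_bH_u(z_i)$ thus determine $u\in\mathcal O$.

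Now consider

$$\mathcal M(\xi,z)=\max_{u\in\mathcal O}\sum_{i=1}^5\xi_iH_u(z_i).$$

The maximum exists because $\mathcal O=-\mathcal O$ and $\langle t,U(\eta)s\rangle\to0$ as $\eta$ leaves compact subsets of SIM(2). This limit is immediate for bounded, compactly supported functions, and it extends to $L^2$ by density.

The function $\mathcal M$ is locally Lipschitz. By Rademacher's theorem, it is differentiable at some point where all $\xi_i\ne0$ and the $z_i$ have the determining property above. At this point, every maximizer $u$ defines a smooth function that touches $\mathcal M$ from below. Therefore,

$$H_u(z_i)=\partial_{\xi_i}\mathcal M,\qquad\xi_i\nabla_bH_u(z_i)=\nabla_{b_i}\mathcal M,$$

so the maximizer is unique. Write it as $\pm U(\eta_0^{-1})s$, and take $t=\pm U(\eta_0)\sum_i\xi_i\mathcal N_{z_i}$ with the same sign. Then $s$ is the unique maximizer of $\langle t,\cdot\rangle$ on $\mathcal O$. Consequently, $\eta$ maximizes $f$ exactly when $U(\eta)s=\pm s$. □

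### 7.2 Discussion

A single Gaussian atom is invariant under a half-turn, so it cannot exactly align a pattern that lacks this symmetry up to sign. The optimal constant in Proposition 4 thus lies between two and five. We have not determined it.

A polynomially small margin is unavoidable with logarithmically many atoms. Indeed, let $K\le2\log_2n$, and take the pattern (4) with $N=\lfloor n/\log^{13}n\rfloor$ and $L=\sqrt{n/N}$. By Lemma 3 and Bessel's inequality, every $K$-atom model of unit norm satisfies

$$\sup f\le\sqrt{K/N}+C\sqrt N\,e^{-c\log^2n}=n^{-1/2+o(1)}.$$

For this pattern, the model of Proposition 2 captures a vanishing fraction of the energy, although it aligns the pattern with polynomial margin. The best exponent of the margin remains open.

Our results use continuous inner products, and the patterns in the lower bound are not tied to a pixel grid. The constructions recover the transformation of a copy of the pattern, with the noise tolerance given in Section 4. They do not approximate the manifold distance to an unrelated image. We have not analyzed the offline cost of building the models, and the constants are too large to predict the behavior at the image sizes used in [1].

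## 8 Conclusions

We have determined, to leading order, the number of atoms that correlation-based alignment needs at fixed accuracy and polynomial margin. For patterns of resolution $n$, the worst-case threshold is $\log_2n$. Below it, no choice of atoms or coefficients avoids a near tie with an incorrect rotation on some pattern. Above it, isotropic atoms suffice for every pattern, whether or not the pattern has a sparse approximation.

## Appendix A

### A.1 Proof of Lemma 2

**Proof.** Merge the terms that have the same exponent and discard zero terms. This can only decrease $K$ and strengthen the bound, and there is nothing to prove if no term remains. Write $f_k=P_ke^{q_k}$, where $q_k=\lambda_kz+a_kz^2/2$. The exponents $0,q_1,\dots,q_K$ have nonconstant differences, so the functions $1,f_1,\dots,f_K$ are linearly independent.

*A factored differential equation.* With $\operatorname{Wr}$ denoting the Wronskian, define

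$$\mathcal L_kF=\frac{\operatorname{Wr}(F,f_1,\dots,f_k)}{\operatorname{Wr}(1,f_1,\dots,f_k)},\qquad\mathcal L_0F=F.$$

Then $\mathcal L_k$ is the unique linear differential operator of order at most $k$, with meromorphic coefficients, that fixes 1 and annihilates $f_1,\dots,f_k$.

The $j$th derivative of $f_i$ is $e^{q_i}$ times a polynomial of degree at most $j+2$. Hence, $\mathcal L_{k-1}f_k=R_ke^{q_k}$, where $R_k$ is a nonzero rational function. Its numerator and denominator have degree at most $\sum_{j=0}^{k-1}(j+2)\le2K^2$. Put

$$r_k=\lambda_k+a_kz+R_k'/R_k.$$

This function is not identically zero, because $\lambda_k\ne0$ and $R_k'/R_k$ vanishes at infinity. The operator $F\mapsto F-F'/r_k$ fixes 1 and annihilates $R_ke^{q_k}$. By uniqueness, the functions $T_k=\mathcal L_kT$ satisfy

$$T_0=T,\qquad T_k=T_{k-1}-T_{k-1}'/r_k,\qquad T_K=0.\tag{17}$$

*An annulus without singularities.* Set

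$$\rho=\frac\Lambda{3200K^8},\qquad h=\frac{8K^2}\Lambda,\qquad m=\frac\rho h=\frac{\Lambda^2}{25600K^{10}}.$$

We must show that $|T(0)|\le e^{1-m/2}$. Since $|T(0)|\le1$, we may assume that $m\ge2$.

The $R_k$ have at most $4K^3$ zeros and poles in total. One of the annuli $4\rho j<|z|<4\rho(j+1)$, $0\le j\le4K^3$, therefore contains none. Let $r_\star$ be its middle radius. For $0\le x\le\rho$, let $\mathcal A_x=\{z:||z|-r_\star|\le x\}$, and let $\|\cdot\|_x$ be the supremum norm on $\mathcal A_x$.

On $\mathcal A_\rho$ we have $|z|\le20K^3\rho$, and every zero or pole is at distance at least $\rho$. It follows that

$$|r_k|\ge\Lambda-20K^3\rho-\frac{4K^2}\rho\ge\Lambda-\frac\Lambda{160}-\frac\Lambda{2m}\ge\frac\Lambda2.$$

In particular, all $T_k$ are holomorphic near $\mathcal A_\rho$. The growth assumption gives $\|T\|_\rho\le e^{200K^6\rho^2}=e^{m/2}$.

*Decay toward the middle circle.* Let $h\le x\le\rho$. Cauchy's estimate and (17) give

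$$\|T_k-T_{k-1}\|_{x-kh/K}\le\frac2\Lambda\cdot\frac Kh\,\|T_{k-1}\|_{x-(k-1)h/K}=\frac1{4K}\|T_{k-1}\|_{x-(k-1)h/K}.$$

By induction, $\|T_k\|_{x-kh/K}\le(1+1/(4K))^k\|T\|_x$. Summing the differences and using $T_K=0$, we obtain

$$\|T\|_{x-h}\le\Big[\Big(1+\frac1{4K}\Big)^K-1\Big]\|T\|_x\le(e^{1/4}-1)\|T\|_x\le e^{-1}\|T\|_x.$$

Applying this $\lfloor m\rfloor$ times yields $\|T\|_0\le e^{1-m}\|T\|_\rho\le e^{1-m/2}$. Since $T$ is entire, the maximum principle gives $|T(0)|\le\|T\|_0$. □

### A.2 Proof of Lemma 9

**Proof.** Write $H=H_w$, and let $\partial_i$ denote differentiation in $b_i$. For every symmetric matrix $E$, the Gaussian density satisfies a heat equation, which gives

$$\frac d{d\tau}H(b,\Sigma+\tau E)\Big|_{\tau=0}=\frac12\sum_{i,j}E_{ij}\,\partial_i\partial_jH(b,\Sigma).\tag{18}$$

For fixed $\Sigma$, the analytic function $H(\cdot,\Sigma)$ is not identically zero, because the Fourier transform of a Gaussian has no zeros. Its zero set has dimension at most one, and its order of vanishing is finite at every point.

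Suppose that $Z_w$ contains a submanifold $\mathcal Y$ of dimension at least four. The projection $(b,\Sigma)\mapsto\Sigma$ has fibers of dimension at most one in $\mathcal Y$. By the constant rank theorem, it has rank three on a nonempty open part of $\mathcal Y$. We replace $\mathcal Y$ by that part.

Let $k\ge2$ be the least order of vanishing of $H$ in $b$ among the points of $\mathcal Y$, attained at $z_0$. All derivatives in $b$ of order less than $k$ vanish on $\mathcal Y$. For every symmetric $E$, there is a tangent vector $(\dot b,E)$ to $\mathcal Y$ at $z_0$. For a multi-index $\nu$ with $|\nu|=k-2$, differentiating $\partial^\nu H=0$ along this vector and using (18) gives

$$0=\dot b^\top\nabla_b\partial^\nu H(z_0)+\frac12\sum_{i,j}E_{ij}\,\partial_i\partial_j\partial^\nu H(z_0).$$

The first term vanishes, since it involves derivatives of order $k-1$. As $E$ and $\nu$ are arbitrary, all derivatives of order $k$ vanish at $z_0$. This contradicts the choice of $z_0$. □
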